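\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hP}{\widehat{\Psi}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tS}{\widetilde{S}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the oracle inequality\\ for group Lasso covariance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bigot, Biscay, Loubes and Mu\~niz-Alvarez gave an oracle inequality in Frobenius norm for a group Lasso estimator of the covariance of a process observed with noise. We prove it by a short projection argument, which needs no restricted eigenvalue lemma and gives leading constant one under weaker hypotheses. The original statement needs one correction, because the matrix regression model on which it rests omits the products of signal and noise. In that model we obtain the inequality exactly as stated. For the actual sample covariance we show that the stated inequality is false, and that it holds with the same constants once the omitted products are included in its variance term.
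\end{abstract}

\noindent\textbf{MSC 2020:} 62H12, 62J07, 62G05.

\section{Introduction}

Let $X$ be a centered real process with finite variances on a set $\mathbb{T}\subset\R^p$, and let $\cE$ be a centered Gaussian process independent of $X$. Given design points $t_1,\dots,t_n$ and independent copies $(X_i,\cE_i)$ of $(X,\cE)$, the data are
\begin{equation}\label{eq:data}
\widetilde X_i(t_j)=X_i(t_j)+\cE_i(t_j),\qquad 1\le i\le N,\quad 1\le j\le n .
\end{equation}
The target is the covariance matrix $\Sigma$ of $\bX=(X(t_1),\dots,X(t_n))^\top$. When $n$ is not small relative to $N$, some structure is needed to estimate it. Bigot, Biscay, Loubes and Mu\~niz-Alvarez \cite{BBLM} suppose that a few functions from a large dictionary describe $X$ well, and select these functions with a group Lasso penalty. Their main result, Theorem~1 of \cite{BBLM}, is an oracle inequality in Frobenius norm, and it is the subject of this note. We do not revisit the applications to support recovery and operator norm that they draw from it.

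The argument in \cite{BBLM} follows Bickel, Ritov and Tsybakov \cite{BRT}: a case distinction confines the error to a cone, on which a restricted eigenvalue lemma is applied. Koltchinskii, Lounici and Tsybakov \cite{KLT} later reached leading constant one, for the Lasso and the nuclear norm penalty, by starting from the first-order optimality condition. Bellec and Tsybakov \cite[Proposition 5]{BT} give a brief version of this method for the group Lasso. Their bound still requires a positive restricted eigenvalue, and we shall see that the hypotheses of \cite{BBLM} do not provide one.

Our proof uses two projections of the error. Projecting on the span of the active dictionary vectors controls the penalty, and projecting on its orthogonal complement controls the noise. The penalty on each inactive column then absorbs both remainders. The tools are known. The use of the optimality condition and the two-sided splitting of the noise are taken from \cite{KLT}. Projection on the active columns is used for the Lasso by Dalalyan, Hebiri and Lederer \cite{DHL}. Bounding the projection of an inactive column by the coherence is in the spirit of Fuchs \cite{F} and Tropp \cite{T}. What we add is the observation that the penalty involves the active columns of the error only through their square active block, which these tools control directly.

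Section~\ref{sec:model} recalls the estimator and identifies the term omitted in \cite{BBLM}. Section~\ref{sec:oracle} states the oracle inequality and compares it with the original one. The proofs are collected in the Appendix.

\section{The model and the estimator}\label{sec:model}

We write $\bX_i$ and $\cE_i$ for the vectors in $\R^n$ of values of the $i$-th signal and the $i$-th noise at the design points. Set $\Sigma_{noise}=\E(\cE_1\cE_1^\top)$ and
\[
S=\frac1N\sum_{i=1}^N\bX_i\bX_i^\top,\qquad
V=\frac1N\sum_{i=1}^N\bigl(\bX_i\cE_i^\top+\cE_i\bX_i^\top\bigr),\qquad
W=\frac1N\sum_{i=1}^N\cE_i\cE_i^\top .
\]
A dictionary $g_1,\dots,g_M$, with $M\ge2$, defines the $n\times M$ matrix $G=(g_k(t_j))_{j,k}$. The $k$-th column of a matrix $A$ is written $A_k$. The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ stand for the Euclidean, operator and Frobenius norms, and $\cS_M$ is the space of symmetric $M\times M$ matrices.

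Given an input $Y\in\cS_n$, a parameter $\lambda$ and weights $\gamma_k$, let $\hP$ be any minimizer over $\cS_M$ of
\begin{equation}\label{eq:crit}
\|Y-G\Psi G^\top\|_F^2+2\lambda P(\Psi),\qquad\text{where}\quad P(\Psi)=\sum_{k=1}^M\gamma_k\|\Psi_k\| .
\end{equation}
The group Lasso estimator is $\hS_\lambda(Y)=G\hP G^\top$.

Two inputs have to be distinguished. The matrix regression model of \cite[equation (2.8)]{BBLM}, in which the proof of that paper is carried out, is
\begin{equation}\label{eq:reg}
Y=\Sigma+(S-\Sigma)+W=S+W .
\end{equation}
The sample covariance matrix of the data \eqref{eq:data} is
\begin{equation}\label{eq:true}
\tS=\frac1N\sum_{i=1}^N(\bX_i+\cE_i)(\bX_i+\cE_i)^\top=S+V+W .
\end{equation}
The two are identified in \cite{BBLM}, but $V$, although centered, is not zero. We treat both at once by taking $Y=S_0+W$ with $S_0$ arbitrary.

\section{Accuracy of the group Lasso estimator}\label{sec:oracle}

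\subsection{Notation and assumption}

For $\Psi\in\cS_M$, let $\cM(\Psi)$ count the nonzero columns of $\Psi$. Let $G_J$ be the submatrix of $G$ formed by the columns indexed by $J$. Fix $1\le s\le\min(n,M)$. With $\rho_{\min}$ and $\rho_{\max}$ denoting extreme eigenvalues, put
\begin{gather*}
r=\min_{1\le|J|\le s}\rho_{\min}(G_J^\top G_J),\qquad \rho=\rho_{\max}(G^\top G),\\
\theta=\max_{k\ne l}|G_k^\top G_l|,\qquad G_{\max}=\max_k\|G_k\| .
\end{gather*}
In \cite{BBLM}, $r$ and $\theta$ are called $\rho_{\min}(s)$ and $\theta(G)$. The definitions give
\begin{equation}\label{eq:order}
\sqrt r\le\|G_k\|\le G_{\max}\le\sqrt\rho\qquad\text{for all }k .
\end{equation}

\begin{assump}\label{ass}
$r>0$ and $3\theta\rho s\le r^2$.
\end{assump}

We set $\mu=G_{\max}\sqrt\rho/r$, so that $\mu\ge1$. Throughout, the tuning is that of \cite{BBLM}: for some $\delta>1$,
\begin{equation}\label{eq:tuning}
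\gamma_k=2\sqrt\rho\,\|G_k\|,\qquad
\lambda=\|\Sigma_{noise}\|_2\left(1+\sqrt{\frac nN}+\sqrt{\frac{2\delta\log M}{N}}\right)^2 .
\end{equation}

\subsection{A sharp oracle inequality in Frobenius norm}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold. The event $\mathcal A=\{\|W\|_2\le\lambda\}$ has probability at least $1-M^{-\delta}$. On this event, for every $S_0\in\cS_n$ and every $\Psi\in\cS_M$ with $\cM(\Psi)\le s$,
\begin{equation}\label{eq:sharp}
\|\hS_\lambda(S_0+W)-\Sigma\|_F^2\le\|G\Psi G^\top-\Sigma\|_F^2+2\|S_0-\Sigma\|_F^2+32\mu^2\lambda^2\cM(\Psi).
\end{equation}
\end{theorem}

Theorem~1 of \cite{BBLM} assumes, for some $\epsilon>0$ and $c_0=3+4/\epsilon$, that
\begin{equation}\label{eq:kappa}
\kappa^2:=r^2-c_0\theta\rho s>0 .
\end{equation}
It also requires moment and tail conditions on $X$ and a positive definite $\Sigma_{noise}$, which we shall not need. Its conclusion is that, with probability at least $1-M^{1-\delta}$,
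\begin{multline}\label{eq:orig}
\frac1n\|\hS_\lambda-\Sigma\|_F^2\le(1+\epsilon)\inf_{\substack{\Psi\in\cS_M\\ \cM(\Psi)\le s}}
\Bigl(\frac4n\|G\Psi G^\top-\Sigma\|_F^2+\frac8n\|S-\Sigma\|_F^2\\
+C(\epsilon)\frac{G_{\max}^2\,\rho}{\kappa^2}\,\lambda^2\,\frac{\cM(\Psi)}n\Bigr),
\end{multline}
where $C(\epsilon)=8\frac{\epsilon}{1+\epsilon}(1+2/\epsilon)^2$. Comparing constants gives the following.

\begin{corollary}\label{cor}
Let $\epsilon>0$ satisfy \eqref{eq:kappa}. With probability at least $1-M^{-\delta}$, all three statements below hold.
\begin{enumerate}
\item[(i)] In the regression model \eqref{eq:reg}, the estimator $\hS_\lambda(S+W)$ satisfies \eqref{eq:orig}.
\item[(ii)] The estimator $\hS_\lambda(\tS)$ satisfies \eqref{eq:orig} with $S+V$ in place of $S$.
\item[(iii)] The estimator $\hS_\lambda(\tS)$ satisfies \eqref{eq:orig} with $16\lambda\tr(S)/n$ added to the right-hand side.
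\end{enumerate}
\end{corollary}

Part (i) is the theorem of \cite{BBLM} in the model used there to derive it. Parts (ii) and (iii) are corrected forms for the data \eqref{eq:data}. Since $\E(S+V)=\Sigma$, the second term in (ii) is still a variance term. If $X$ lies in the span of $s$ dictionary functions, then $\tr(S)\le s\|S\|_2$, so the added term in (iii) carries the same factor $s/n$ as the last term of \eqref{eq:orig}.

A correction cannot be avoided, as the next example shows.

\begin{proposition}\label{prop:cross}
Let $M=n\ge2$, $G=\Sigma_{noise}=I_n$ and $\bX=a\xi e_1$, where $a>0$, $\xi$ is a uniform random sign and $e_1$ is the first coordinate vector. Fix $N,s,\epsilon,\delta$. All the hypotheses of Theorem~1 of \cite{BBLM} hold, but the probability that $\hS_\lambda(\tS)$ satisfies \eqref{eq:orig} tends to $0$ as $a\to\infty$. More precisely, there is a vector $\zeta\sim N(0,I_n/N)$ such that, almost surely,
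\begin{equation}\label{eq:limit}
\lim_{a\to\infty}\frac{\|\hS_\lambda(\tS)-\Sigma\|_F^2}{\tr(S)}=2\|\zeta\|^2+2\zeta_1^2 .
\end{equation}
\end{proposition}

For $n\ge N$ and fixed $\delta$, both $\lambda$ and the limit \eqref{eq:limit} are of order $n/N$. The added term in (iii) therefore has the right order in the high-dimensional regime.

\subsection{Comparison with the restricted eigenvalue approach}

Our proof has no cone, no case distinction, no Kronecker products, no union bound and no parameter $\epsilon$. One might hope to get a proof as short by combining the method of \cite{KLT,BT} with the restricted eigenvalue bound in Lemma~3 of \cite{BBLM}. This is not possible.

\begin{proposition}\label{prop:RE}
For $n=9$, $M=10$ and $s=1$, there is a matrix $G$ with unit columns that satisfies \eqref{eq:kappa} for all $3<c_0\le8$, and a matrix $\Delta\in\cS_M$, such that
\[
\Delta_{11}\neq0,\qquad \sum_{k\ne1}\|\Delta_k\|\le3\|\Delta_1\|,\qquad G\Delta G^\top=0 .
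\]
\end{proposition}

Thus the group restricted eigenvalue of \cite{BT} can vanish under \eqref{eq:kappa}, even on symmetric matrices. The example also contradicts Lemma~3 of \cite{BBLM}, whose proof writes $\Delta$ as the sum of its two diagonal blocks. The off-diagonal blocks are accounted for below by the vectors $u_k$.

\appendix
\section{Appendix}

\subsection{Notation and standard facts}

Let $\langle A,B\rangle=\tr(A^\top B)$. We use freely that $\|xy^\top\|_F=\|x\|\|y\|$, that $\|AB\|_F\le\|A\|_2\|B\|_F$, and that $\|Gx\|\le\sqrt\rho\,\|x\|$. The only outside result is the classical Gaussian bound \cite[Theorem II.13]{DS}, also used in \cite{BBLM}: if $Z$ is an $N\times n$ matrix with independent $N(0,1)$ entries, then
\begin{equation}\label{eq:DS}
\mathbb P\bigl(\|Z\|_2>\sqrt N+\sqrt n+t\bigr)\le e^{-t^2/2}\qquad\text{for all }t>0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm}}

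The matrix $W$ has the law of $N^{-1}\Sigma_{noise}^{1/2}Z^\top Z\,\Sigma_{noise}^{1/2}$. So \eqref{eq:DS} with $t=\sqrt{2\delta\log M}$ gives $\mathbb P(\mathcal A)\ge1-M^{-\delta}$. From now on we work on $\mathcal A$.

Let $J$ index the nonzero columns of $\Psi$, and let $m=|J|\le s$. Let $\Pi$ be the orthogonal projector onto the range of $G_J$, and let $Q=I_n-\Pi$. Write $\hS=\hS_\lambda(S_0+W)$ and $D=\hS-G\Psi G^\top$, and let $B$ be the $J\times J$ block of $\hP-\Psi$. For $k\notin J$, split $\hP_k=u_k+v_k$, with $u_k$ supported on $J$ and $v_k$ on its complement. Since $\hP$ is symmetric and $\Psi$ vanishes outside $J\times J$,
\begin{equation}\label{eq:D}
D=G_JBG_J^\top+\sum_{k\notin J}\Bigl((G\hP_k)G_k^\top+G_k(Gu_k)^\top\Bigr).
\end{equation}
Compare the values of \eqref{eq:crit} at $\hP$ and at $\hP+t(\Psi-\hP)$, use the convexity of $P$, and let $t\downarrow0$. This gives
\begin{equation}\label{eq:opt}
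\langle\hS-S_0,D\rangle\le\langle W,D\rangle+\lambda\bigl(P(\Psi)-P(\hP)\bigr).
\end{equation}

\medskip\noindent\emph{The noise.}
Multiplying \eqref{eq:D} by $Q$ on both sides leaves $QDQ=\sum_{k\notin J}(QGv_k)(QG_k)^\top$. Also, $W-QWQ=\Pi W+QW\Pi$ has Frobenius norm at most $2\lambda\|\Pi\|_F=2\lambda\sqrt m$. As $\sqrt\rho\,\|G_k\|=\gamma_k/2$, we get
\begin{equation}\label{eq:noise}
\langle W,D\rangle=\langle W-QWQ,D\rangle+\langle W,QDQ\rangle
\le2\lambda\sqrt m\,\|D\|_F+\frac\lambda2\sum_{k\notin J}\gamma_k\|v_k\| .
\end{equation}

\medskip\noindent\emph{The penalty.}
For $k\in J$, discarding the entries of $\hP_k$ outside $J$ shows that $\|\Psi_k\|-\|\hP_k\|\le\|B_k\|$. As $\gamma_k\le2\mu r$, the Cauchy--Schwarz inequality gives
\[
P(\Psi)-P(\hP)\le2\mu\sqrt m\;r\|B\|_F-\sum_{k\notin J}\gamma_k\|\hP_k\| .
\]
For $k\notin J$ we have $\|\Pi G_k\|^2=(G_J^\top G_k)^\top(G_J^\top G_J)^{-1}(G_J^\top G_k)\le m\theta^2/r$. Multiplying \eqref{eq:D} by $\Pi$ on both sides therefore yields
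\[
r\|B\|_F\le\|G_JBG_J^\top\|_F\le\|D\|_F+\theta\sqrt{m\rho/r}\,\sum_{k\notin J}\bigl(\|\hP_k\|+\|u_k\|\bigr).
\]
By Assumption~\ref{ass} and \eqref{eq:order}, for every $k$,
\[
2\mu\sqrt m\cdot\theta\sqrt{m\rho/r}=2G_{\max}\sqrt r\;\frac{\theta\rho m}{r^2}\le\frac23\sqrt\rho\,\|G_k\|=\frac{\gamma_k}3 .
\]
These three displays combine to
\begin{equation}\label{eq:pen}
P(\Psi)-P(\hP)\le2\mu\sqrt m\,\|D\|_F+\sum_{k\notin J}\gamma_k\Bigl(\frac13\|u_k\|-\frac23\|\hP_k\|\Bigr).
\end{equation}

\medskip\noindent\emph{Conclusion.}
Since $u_k\perp v_k$ and $\frac19+\frac14\le\frac49$, the Cauchy--Schwarz inequality gives $\frac13\|u_k\|+\frac12\|v_k\|\le\frac23\|\hP_k\|$. So when \eqref{eq:noise} and \eqref{eq:pen} are inserted in \eqref{eq:opt}, each $k\notin J$ contributes a nonpositive amount. As $\mu\ge1$, it follows that
\[
\langle\hS-\Sigma,D\rangle\le b\|D\|_F,\qquad\text{where}\quad b=\|S_0-\Sigma\|_F+4\mu\lambda\sqrt m .
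\]
Hence
\[
\|\hS-\Sigma\|_F^2-\|G\Psi G^\top-\Sigma\|_F^2=2\langle\hS-\Sigma,D\rangle-\|D\|_F^2\le b^2\le2\|S_0-\Sigma\|_F^2+32\mu^2\lambda^2m ,
\]
which is \eqref{eq:sharp}.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}

Condition \eqref{eq:kappa} implies Assumption~\ref{ass} and $\mu^2\le G_{\max}^2\rho/\kappa^2$. Moreover $(1+\epsilon)C(\epsilon)=8(\epsilon+4+4/\epsilon)\ge32$. So \eqref{eq:sharp} gives (i) with $S_0=S$ and (ii) with $S_0=S+V$.

For (iii), let $H$ and $K$ be the $n\times N$ matrices with columns $\bX_i/\sqrt N$ and $\cE_i/\sqrt N$. On $\mathcal A$,
\[
\|V\|_F\le2\|KH^\top\|_F\le2\|K\|_2\|H\|_F\le2\sqrt{\lambda\tr(S)} .
\]
Thus the term $2\|S+V-\Sigma\|_F^2$ in \eqref{eq:sharp} is at most $4\|S-\Sigma\|_F^2+16\lambda\tr(S)$.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:cross}}

Here $\theta=0$ and $r=\rho=G_{\max}=\kappa=1$. The vector $\bX$ is bounded, so it meets the moment and tail conditions of \cite{BBLM}. Since $S=\Sigma=a^2e_1e_1^\top$, the choice $\Psi=\Sigma$ bounds the right-hand side of \eqref{eq:orig} by $(1+\epsilon)C(\epsilon)\lambda^2/n$, which does not depend on $a$.

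Let $\hS=\hS_\lambda(\tS)$. Comparing the values of \eqref{eq:crit} at $\hS$ and at $\tS$ gives
\[
\|\tS-\hS\|_F^2\le2\lambda P(\tS-\hS)\le4\lambda\sqrt n\,\|\tS-\hS\|_F ,
\]
so $\|\tS-\hS\|_F\le4\lambda\sqrt n$. With $\zeta=N^{-1}\sum_i\xi_i\cE_i\sim N(0,I_n/N)$, equation \eqref{eq:true} reads $\tS-\Sigma=a(e_1\zeta^\top+\zeta e_1^\top)+W$. Therefore $(\hS-\Sigma)/a\to e_1\zeta^\top+\zeta e_1^\top$ as $a\to\infty$. Since $\tr(S)=a^2$, this proves \eqref{eq:limit}. In particular, the left-hand side of \eqref{eq:orig} tends to infinity almost surely.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:RE}}

Let the columns of $G$ be the vertices of a regular simplex inscribed in the unit sphere of $\R^9$, and let $\mathbf 1\in\R^{10}$ be the vector of ones. Then $G\mathbf 1=0$ and $G^\top G=\frac{10}9I_{10}-\frac19\mathbf 1\mathbf 1^\top$. Thus $r=1$ and $\theta\rho=10/81<1/8$, which gives \eqref{eq:kappa}. The matrix $\Delta=e_1\mathbf 1^\top+\mathbf 1e_1^\top$ satisfies $G\Delta G^\top=0$, $\Delta_{11}=2$ and $\sum_{k\ne1}\|\Delta_k\|=9\le3\sqrt{13}=3\|\Delta_1\|$.\hfill$\Box$

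\begin{thebibliography}{9}

\bibitem{BT} P.~C. Bellec and A.~B. Tsybakov (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

\bibitem{BRT} P.~J. Bickel, Y. Ritov and A.~B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.

\bibitem{BBLM} J. Bigot, R.~J. Biscay, J.-M. Loubes and L. Mu\~niz-Alvarez (2011). Group Lasso estimation of high-dimensional covariance matrices. \emph{J. Mach. Learn. Res.} 12, 3187--3225. Statements and numbering refer to arXiv:1010.1601.

\bibitem{DHL} A.~S. Dalalyan, M. Hebiri and J. Lederer (2017). On the prediction performance of the Lasso. \emph{Bernoulli} 23, 552--581.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.

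\bibitem{F} J.-J. Fuchs (2004). On sparse representations in arbitrary redundant bases. \emph{IEEE Trans. Inform. Theory} 50, 1341--1344.

\bibitem{KLT} V. Koltchinskii, K. Lounici and A.~B. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39, 2302--2329.

\bibitem{T} J.~A. Tropp (2006). Just relax: convex programming methods for identifying sparse signals in noise. \emph{IEEE Trans. Inform. Theory} 52, 1030--1051.

\end{thebibliography}

\end{document}
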